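# Bayesian decision-making from two posterior samples, with applications to misspecified priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling acts on one draw from the posterior, and it can fail badly when information must be bought with suboptimal actions. The known general remedies use the whole posterior, or many draws from it. We show that two draws are enough.

Consider any bandit or episodic reinforcement learning problem whose minimax regret at horizon $H$ is at most $AH^\alpha$, with $\alpha\ge1/2$. We construct one fixed map from pairs of posterior samples to actions whose Bayesian regret is $\tilde O(AH^\alpha\mathcal I^{1-\alpha})$ for every prior of entropy at most $\mathcal I$. The map sees neither the prior nor the history. Lower bounds show that this is optimal in two senses. With one sample, the best possible exponent of $H$ is exactly $1/(2-\alpha)$, so $\sqrt H$ becomes $H^{2/3}$. With as many as $e^{\mathcal I/16}$ samples, the worst-case regret improves on that of two samples by at most logarithmic factors.

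The rule obeys the prior-sensitivity bound of Thompson sampling up to a factor of two, and its regret grows only polynomially with the KL divergence between the true and assumed priors. We also show that logarithmically many samples recover the guarantee of information-directed sampling, even from a sampler with constant total variation error.

## 1 Introduction

Much of the appeal of Thompson sampling (TS) [Tho33] lies in how little it asks of a Bayesian model. Once per round it requests a posterior sample, acts on it, and discards it. The cost is myopia: TS never plays an action that is optimal in no environment, however informative that action may be. The knowledge gradient [RPF12] and information-directed sampling (IDS) [RVR18] address this by using posterior expectations at every action, which are often estimated from thousands of samples per round.

Simchowitz et al. [STK+21] studied the general class of rules that choose each action as a function of $k$ posterior samples. They proved that a prior error of $\varepsilon$ in total variation changes the reward of such a rule by at most $2kH^2\varepsilon$, and that the factor $k$ is needed in general. Their bound for a look-ahead algorithm grows with the number of actions, and they point to a tradeoff between the performance of a Bayesian learner and its sensitivity. Whether this tradeoff is forced depends on a more basic question:

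> *How many posterior samples per round does a learner need in order to explore well?*

One might expect the answer to grow with the horizon, the number of actions, or the depth of planning required. We show that, for attaining any minimax rate $H^\alpha$ with $\alpha\ge 1/2$, the answer is two.

### 1.1 Our Contributions

We consider all problems with minimax regret at most $AH^\alpha$, where $\alpha\in[1/2,1)$, and all priors with entropy at most $\mathcal I$. The table gives the worst-case Bayesian regret of the best $k$-sample rule. It holds up to logarithmic factors for $\log^2H\lesssim\mathcal I\le H$, with each entry capped at $H$.

| Samples per round | Regret | Case $\alpha=1/2$ |
|---|---|---|
| $k=1$ | $\mathcal I\,(AH/\mathcal I)^{1/(2-\alpha)}$ | $(AH)^{2/3}\mathcal I^{1/3}$ |
| $2\le k\le e^{\mathcal I/16}$ | $AH^\alpha\mathcal I^{1-\alpha}$ | $A\sqrt{H\mathcal I}$ |

**Two Samples Suffice.** We convert an arbitrary learning algorithm, used as a black box, into a memoryless two-sample rule. The first sample proposes an action by simulating the algorithm, and the second may veto it. We assume no structure on the actions or observations. The entropy can be replaced by a mutual information, so continuous priors are covered.

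**Matching Lower Bounds.** The lower bounds in both rows hold for every rule in the class of [STK+21], including rules that vary with time or share a random seed across rounds.

**Priors and Approximate Inference.** The same rule tolerates misspecified priors and under-dispersed samplers. Built from Bayes-optimal policies, it inherits their rate on any finitely supported prior, up to factors polylogarithmic in the horizon and the support size. A second, simpler rule recovers the IDS guarantee from $O(\log(|\mathcal A|H))$ inexact samples, where $\mathcal A$ is the action set.

### 1.2 Related Work

**Posterior Sampling.** TS is near-optimal in many specific models [RVR16, GH26], but it fails in others, including high-dimensional convex bandits [BLS25]. Satisficing TS [RVR22] maps the sample to an action other than its optimum; our one-sample lower bound covers every such map. Disagreement between posterior samples drives query by committee [FSST97] and top-two sampling [Rus16], which address pure exploration. To our knowledge, no constant number of samples was known to suffice for regret minimization in general problems.

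**General Decision-Making.** IDS and the estimation-to-decisions method [FKQR21, FGH23] apply to general model classes, but they need posterior expectations or an online estimator. Monte Carlo versions of IDS appear in [RVR18, HLD21, EKG26]. We borrow three ideas from this literature. Regret is charged to information gain [RVR16]. Hellinger distances between trajectories are split over rounds [FKQR21]. The action frequencies of a low-regret algorithm serve as an exploratory distribution, as in the lower bounds of [FKQR21, FGH23]. The new difficulty is that an action computed from a few samples overfits those samples. The veto and Lemma 3.4 resolve it.

**Misspecification and Approximate Inference.** The closest work is [STK+21]. TS can have regret of order $\sqrt{H/p}$ when the truth has prior mass $p$ [LL16], and linear regret under constant inference error [PAYD19]. For unstructured bandits, [HLMZ23] use posterior quantiles to tolerate certain bounded inference errors. Our second rule combines estimation-to-decisions with the metric median of [HS16].

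## 2 Setting and Notation

**Decision Problems.** We use the model of [FKQR21] with a finite action set $\mathcal A$. An *environment* $\phi$ assigns to each action $a$ a probability density $\phi_a$ on an outcome space. An outcome $y$ determines a reward $r(y)\in[0,1]$ and may carry further observations. All spaces are standard Borel, and densities are jointly measurable with respect to a fixed base measure.

In round $h\le H$, the learner chooses $a_h$ given $\tau_{h-1}=(a_1,y_1,\dots,a_{h-1},y_{h-1})$ and observes $y_h\sim\phi_{a_h}$. In a bandit, $y$ is the reward. In contextual bandits and episodic (PO)MDPs, an action is a policy and $y$ is an episode.

Write $\mu^\phi(a)$ for the mean reward, $\mu^\phi_\star=\max_a\mu^\phi(a)$, and $\Delta^\phi(a)=\mu_\star^\phi-\mu^\phi(a)$. The regret is
$$\mathrm{Reg}_H(\phi,\mathsf{alg})=\mathbb E^\phi\sum_{h=1}^H\Delta^\phi(a_h),$$
and $\mathrm{Reg}_H(P,\mathsf{alg})$ is its average over $\phi\sim P$.

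**Definition 2.1.** Let $A\ge1$ and $\alpha\in[1/2,1)$. A class $\Phi$ of environments is *$(A,\alpha)$-learnable* if, for each horizon $\ell$, some algorithm has regret at most $A\ell^\alpha$ on every $\phi\in\Phi$.

**Posterior Sampling Rules.** The following is the $(k,f_{1:H})$-posterior sampling family of [STK+21].

**Definition 2.2.** A *$k$-sample rule* $f=(f_1,\dots,f_H)$ consists of maps from $\Phi^k$ to distributions on $\mathcal A$. Given a prior $Q$, in round $h$ the algorithm $f(Q)$ draws $\psi^{(1)},\dots,\psi^{(k)}$ independently from $Q(\cdot\mid\tau_{h-1})$ and plays $a_h\sim f_h(\psi^{(1)},\dots,\psi^{(k)})$. The rule is *stationary* if $f_1=\dots=f_H$.

On histories that are impossible under $Q$, we take the posterior to be $Q$. TS is a stationary one-sample rule.

**Further Notation.** Let $\mathcal I_H(P)$ be the supremum over algorithms of the mutual information $I(\phi;\tau_H)$ when $\phi\sim P$. It is at most the entropy of $P$. We write $\langle p,u\rangle=\sum_ap(a)u(a)$ and $x\wedge y=\min\{x,y\}$. The symbol $\lesssim$ hides universal constants.

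The Hellinger distance is defined by $\mathsf h^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2$. It is a metric, it obeys data processing, and it satisfies $\mathrm{TV}^2\le2\mathsf h^2\le\mathrm{KL}$. Since $\frac43(x-y)^2-(x^2-4y^2)=\frac13(x-4y)^2\ge0$, distributions on $\mathcal A$ satisfy
$$\sum_a\big(p(a)-4p'(a)\big)_+\le\tfrac83\,\mathsf h^2(p,p').\tag{2.1}$$
For a distribution $\nu$ on $\Phi$, define
$$d_{\nu,\phi}(a)=\mathbb E_{\psi\sim\nu}\,\mathsf h^2(\psi_a,\phi_a).$$
This is the error at action $a$ of a *fresh* sample from $\nu$.

## 3 The Power of Two Posterior Samples

We begin with the most familiar case.

**Corollary 3.1.** *Let $\Phi$ be finite and $(A,1/2)$-learnable. For each $H$ there is a stationary two-sample rule $g$ such that every prior $P$ on $\Phi$ satisfies*
$$\mathrm{Reg}_H(P,g(P))\lesssim A\sqrt{H\log(eH)\log(e|\Phi|)}.$$

This follows from Theorem 3.2 below with $\mathcal I=\log(e|\Phi|)$, and is trivial if $\mathcal I>H$.

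### 3.1 The propose-and-veto rule

Fix an integer $J\ge0$. For $j=0,\dots,J$, let $\mathsf{base}_j$ be an algorithm with horizon $\ell_j=2^j$. Let $T_j^\phi$ be the law of its trajectory in environment $\phi$, and let $p_j^\phi$ be the law of its action in a uniformly random round. Set
$$W=\sum_{j=0}^J\ell_j^\alpha,\qquad w_j=\ell_j^\alpha/W.$$

A natural attempt is to draw $\psi$ from the posterior and play from $p_J^\psi$. However, the simulated algorithm may identify $\psi$ and then exploit an action that is good only for $\psi$. In the real environment, that action is costly and almost uninformative. A second sample detects this.

> **Algorithm 1: propose and veto, $g(\psi,\psi')$.**
> 1. Draw a level $j$ with probability $w_j$.
> 2. Propose $a\sim p_j^\psi$.
> 3. With probability $\min\{1,\,4p_j^{\psi'}(a)/p_j^\psi(a)\}$, play $a$.
> 4. Otherwise decrease $j$ by one and return to step 2.

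The first action of an algorithm does not depend on the environment, so level $0$ is never vetoed.

### 3.2 General Upper and Lower Bounds

**Theorem 3.2.** *Let $\Phi$ be $(A,\alpha)$-learnable, let $0<\mathcal I\le H$, and put $\lambda=\min\{\log(eH/\mathcal I),\,1/(2\alpha-1)\}$. There are a stationary two-sample rule $g$ and a stationary one-sample rule $f$ such that, for every prior $P$ with $\mathcal I_H(P)\le\mathcal I$:*

*(a) $\mathrm{Reg}_H(P,g(P))\lesssim A(\lambda H)^\alpha\,\mathcal I^{1-\alpha}$.*

*(b) $\mathrm{Reg}_H(P,f(P))\lesssim\mathcal I\,(AH/\mathcal I)^{1/(2-\alpha)}$.*

Part (a) uses learnability only at horizons below $2\lambda H/\mathcal I$, so logarithmic factors can be absorbed into $A$. For example, $s$-sparse linear bandits with an exploratory action set have $\alpha=2/3$ and $A=\tilde O(s^{2/3})$ [HLW20]. On priors with $\mathcal I=\tilde O(s)$, two samples give $\tilde O(sH^{2/3})$, which is the rate proved for IDS in [HLD21].

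Both parts of the theorem are tight.

**Theorem 3.3 (Lower Bounds).** *There is a universal constant $C$ such that the following holds for all $A\ge1$, $\alpha\in[1/2,1)$, $H\ge2$ and $C\log^2H\le\mathcal I\le H$. Put $\mathcal I'=\mathcal I/\log H$.*

*(a) There are a finite $(A,\alpha)$-learnable class and a prior $P$ of entropy at most $\mathcal I$ such that every $k$-sample rule $f$ with $k\le e^{\mathcal I/16}$ has*
$$\mathrm{Reg}_H(P,f(P))\gtrsim\min\{H,\ AH^\alpha(\mathcal I')^{1-\alpha}\}.$$

*(b) There is a finite $(A,\alpha)$-learnable class such that every one-sample rule $f$ has, for some prior $P$ of entropy at most $\mathcal I$,*
$$\mathrm{Reg}_H(P,f(P))\gtrsim\min\{H,\ \mathcal I'(AH/\mathcal I')^{1/(2-\alpha)}\}.$$

The proof is in Appendix B.

### 3.3 Proof of Theorem 3.2

The first ingredient says that if a base algorithm can tell samples from the truth, then the actions shared by two simulations are informative.

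**Lemma 3.4 (Overlap Lemma).** *Consider any algorithm with horizon $\ell$, trajectory laws $T^\phi$ and action frequencies $p^\phi$. For every $\phi$ and $\nu$, with $C_0=1568$,*
$$\mathbb E_{\psi\sim\nu}\,\mathsf h^2(T^\psi,T^\phi)\le C_0\,\ell\;\mathbb E_{\psi,\psi'\sim\nu}\langle p^\psi\wedge p^{\psi'},\,d_{\nu,\phi}\rangle,$$
*where $\psi,\psi'$ are independent.*

The usual chain rule would measure the error of $\psi$ on the actions generated by $\psi$ itself, which information gain does not control. Here the sample inside $d_{\nu,\phi}$ is independent of the actions. The proof is in Appendix A.

The second ingredient bounds the regret of one round. Put $\epsilon_j=\ell_j^{\alpha-1}$ and $\bar\epsilon=\sum_jw_j\epsilon_j$. Let $A(\phi)$ be the least number, at least $1$, such that $\langle p_j^\phi,\Delta^\phi\rangle\le A(\phi)\epsilon_j$ for all $j\le J$. Define
$$g_\nu=\mathbb E_{\psi,\psi'\sim\nu}\,g(\psi,\psi'),\qquad D_\nu(\phi)=\langle g_\nu,d_{\nu,\phi}\rangle,\qquad G_\nu(\phi)=A(\phi)\big(\bar\epsilon+WD_\nu(\phi)\big).$$

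**Proposition 3.5.** *For any base algorithms, any $\nu$ and any $\phi$,*
$$\langle g_\nu,\Delta^\phi\rangle\lesssim G_\nu(\phi)+\mathbb E_{\psi\sim\nu}G_\nu(\psi).$$

*Proof.* Write $t_j(\psi,\phi)=\mathsf h^2(T_j^\psi,T_j^\phi)$. Given $(\psi,\psi')$, let
$$q_j=p_j^\psi\wedge4p_j^{\psi'},\qquad v_j=1-\sum_aq_j(a),$$
so that $v_j$ is the veto probability at level $j$. Let $c_j$ be the probability of visiting level $j$, and set $v_{J+1}=0$. Then
$$g(\psi,\psi')=\sum_jc_jq_j,\qquad w_j\le c_j\le\min\{1,\,w_j+v_{j+1}\}.$$
Since $\epsilon_j\ell_j=Ww_j$, Lemma 3.4 gives, for every environment $\chi$,
$$\sum_j\epsilon_j\,\mathbb E_{\psi\sim\nu}\,t_j(\psi,\chi)\le C_0W\sum_jw_j\,\mathbb E\langle q_j,d_{\nu,\chi}\rangle\le C_0WD_\nu(\chi).\tag{3.1}$$
We split the regret of the action $a$ that is played as
$$\Delta^\phi(a)=\underbrace{\mu_\star^\phi-\mu_\star^\psi}_{(i)}+\underbrace{\Delta^\psi(a)}_{(ii)}+\underbrace{\mu^\psi(a)-\mu^\phi(a)}_{(iii)}.$$

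*Term (i).* Let $\bar r$ be the average realized reward of $\mathsf{base}_j$. The rewards minus their conditional means are martingale differences of variance at most $1/4$. Hence
$$\mathbb E_{T_j^\phi}(\mu_\star^\phi-\bar r)_+\le A(\phi)\epsilon_j+\tfrac12\ell_j^{-1/2},\qquad\mathbb E_{T_j^\psi}(\bar r-\mu_\star^\psi)_+\le\tfrac12\ell_j^{-1/2}.$$
If $t_j(\psi,\phi)\le1/8$, the measure $T_j^\psi\wedge T_j^\phi$ has mass at least $1/2$. Integrate the inequality $\mu_\star^\phi-\mu_\star^\psi\le(\mu_\star^\phi-\bar r)_++(\bar r-\mu_\star^\psi)_+$ against this measure. As $\ell_j^{-1/2}\le\epsilon_j$, we obtain $\mu_\star^\phi-\mu_\star^\psi\le4A(\phi)\epsilon_j$.

Apply this to the largest $j$ with $t_j(\psi,\phi)\le1/8$. If $j<J$, then $\epsilon_j\le2\epsilon_{j+1}\le16\epsilon_{j+1}t_{j+1}(\psi,\phi)$. If no such $j$ exists, then $(i)\le1\le8\epsilon_0t_0(\psi,\phi)$. In all cases,
$$\mu_\star^\phi-\mu_\star^\psi\le A(\phi)\Big(4\epsilon_J+64\sum_j\epsilon_jt_j(\psi,\phi)\Big).$$
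By (3.1) and $\epsilon_J\le\bar\epsilon$, the expectation of (i) is $\lesssim G_\nu(\phi)$.

*Term (ii).* By (2.1) and data processing, $v_j\le\frac83t_j(\psi',\psi)$. Since $q_j\le p_j^\psi$,
$$\sum_jc_j\langle q_j,\Delta^\psi\rangle\le A(\psi)\sum_j(w_j+v_{j+1})\epsilon_j\le A(\psi)\Big(\bar\epsilon+\tfrac{16}3\sum_j\epsilon_jt_j(\psi',\psi)\Big).$$
Average over $\psi'$ using (3.1) with $\chi=\psi$, and then over $\psi$. The result is $\lesssim\mathbb E_\psi G_\nu(\psi)$.

*Term (iii).* This is the overfitting term. Let $u_j=c_jq_j$. The veto guarantees $u_j(a)\le4p_j^{\psi'}(a)$, and this upper bound does not involve $\psi$. Also $(\mu^\psi(a)-\mu^\phi(a))^2\le2\mathsf h^2(\psi_a,\phi_a)$. For fixed $\psi'$, $j$ and $a$, Cauchy–Schwarz therefore gives
$$\mathbb E_\psi\big[u_j(a)\,|\mu^\psi(a)-\mu^\phi(a)|\big]\le\sqrt{2\,\mathbb E_\psi[u_j(a)^2]\,d_{\nu,\phi}(a)}\le\sqrt{8\,p_j^{\psi'}(a)\,\mathbb E_\psi[u_j(a)]\,d_{\nu,\phi}(a)}.$$
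Sum over $j$ and $a$, average over $\psi'$, and apply Cauchy–Schwarz again. The expectation of (iii) is at most $\sqrt{8(J+1)D_\nu(\phi)}$. Since $J+1\le\sum_j\ell_j^{2\alpha-1}=W\bar\epsilon$, this is at most $\bar\epsilon+2WD_\nu(\phi)\le2G_\nu(\phi)$. ∎

It remains to sum over rounds. Suppose the samples in round $h$ come from a distribution $\nu_h$ determined by $\tau_{h-1}$, and define
$$\mathrm{Est}(\phi)=\mathbb E^\phi\sum_{h=1}^Hd_{\nu_h,\phi}(a_h).$$
Let $m_h=\mathbb E_{\psi\sim\nu_h}\psi_{a_h}$. The triangle inequality and $2\mathsf h^2\le\mathrm{KL}$ give
$$d_{\nu_h,\phi}(a_h)\le\mathrm{KL}(\phi_{a_h}\|m_h)+\mathbb E_{\psi\sim\nu_h}\mathrm{KL}(\psi_{a_h}\|m_h).\tag{3.2}$$
If $\phi\sim P$ and $\nu_h$ is the posterior under $P$, each term on the right has expectation $I(\phi;y_h\mid\tau_{h-1},a_h)$. By the chain rule, however the actions are chosen,
$$\mathbb E_{\phi\sim P}\,\mathrm{Est}(\phi)\le2\,\mathcal I_H(P).\tag{3.3}$$

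**Proof of part (a).** Take the base algorithms of Definition 2.1, so that $A(\cdot)\le A$. Choose $J$ so that $L=2^J$ lies in $[\lambda H/\mathcal I,\,2\lambda H/\mathcal I)$. Then $L^\alpha\le W\le4L^\alpha$, and
$$\bar\epsilon\le L^{\alpha-1}\sum_{i=0}^J2^{-i(2\alpha-1)}\le L^{\alpha-1}\min\Big\{J+1,\frac2{2\alpha-1}\Big\}\lesssim\lambda L^{\alpha-1}.$$
Thus $H\bar\epsilon\lesssim L^\alpha\mathcal I$. The triangle inequality gives $\mathbb E_{\psi\sim\nu}D_\nu(\psi)\le4D_\nu(\phi)$. Summing Proposition 3.5 over rounds yields, for every $\phi\in\Phi$ and every choice of the $\nu_h$,
$$\mathrm{Reg}_H(\phi,g)\lesssim A(\lambda H/\mathcal I)^\alpha\big(\mathcal I+\mathrm{Est}(\phi)\big).\tag{3.4}$$
Now average over $P$ and apply (3.3).

**Proof of part (b).** Take a base algorithm with horizon $\ell$, and let $f(\psi)=p^\psi$. By (2.1) and data processing,
$$\langle p^\psi,\Delta^\phi\rangle\le4A\ell^{\alpha-1}+\tfrac83\mathsf h^2(T^\psi,T^\phi).$$
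Apply Lemma 3.4 with $p^\psi\wedge p^{\psi'}\le p^\psi$, and then (3.3). The regret is $\lesssim AH\ell^{\alpha-1}+\ell\,\mathcal I$. Choose $\ell=\lceil(AH/\mathcal I)^{1/(2-\alpha)}\rceil$. ∎

## 4 Priors and Approximate Inference

Proposition 3.5 does not require $\nu$ to be a correct posterior, nor the base algorithms to be good on every environment. We now use both freedoms. Proofs are in Appendix C.

### 4.1 Misspecified priors

For rewards in $[0,1]$, the sensitivity theorem of [STK+21] states that every $k$-sample rule satisfies
$$|\mathrm{Reg}_H(P,f(P))-\mathrm{Reg}_H(P,f(Q))|\le2kH^2\,\mathrm{TV}(P,Q).$$
For Algorithm 1 this is twice the bound for TS, however far ahead the base algorithms plan. The next result covers much larger errors.

**Theorem 4.1.** *Let $g$ be the rule of Theorem 3.2(a), and let $Q$ be supported on $N$ environments in $\Phi$. Suppose the samples in round $h$ are drawn independently from a history-dependent distribution $\nu_h\le\kappa\,Q(\cdot\mid\tau_{h-1})$. Then the regret under any true prior $P$ is*
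$$\lesssim A(\lambda H/\mathcal I)^\alpha\Big(\mathcal I+\kappa\log(eN)\big(1+\mathrm{KL}(P\|Q)\big)\Big).$$

In particular, the regret in a fixed environment of prior mass $p$ grows only as $\log(1/p)$. The sampler may also discard all but a $1/\kappa$ fraction of the posterior in every round.

### 4.2 Competing with Bayes-optimal policies

A particular prior may be much easier than the worst environment in its support. Two samples can exploit this too.

**Theorem 4.2.** *Let $P$ be supported on $N$ environments, and let $A\ge1$ and $\alpha\in[1/2,1)$. Suppose that $\min_{\mathsf{alg}}\mathrm{Reg}_\ell(P,\mathsf{alg})\le A\ell^\alpha$ for all $\ell\le H$. Then Algorithm 1, with Bayes-optimal base algorithms and $J=\lfloor\log_2H\rfloor$, satisfies*
$$\mathrm{Reg}_H(P,g(P))\lesssim AH^\alpha\log^3(eNH).$$

### 4.3 Constant inference error

Say that a finite class $\Phi$ has *information ratio at most $\Gamma$* if, for every $\nu$, some action distribution $p$ satisfies
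$$\big(\mathbb E_{\phi\sim\nu}\langle p,\Delta^\phi\rangle\big)^2\le\Gamma\;\mathbb E_{\phi\sim\nu}\langle p,d_{\nu,\phi}\rangle.$$
Since $\mathbb E_{\phi\sim\nu}d_{\nu,\phi}(a)\ge\mathrm{Var}_\nu(\mu^\phi(a))$, the usual variance-based bounds on the information ratio apply. IDS, with information measured about the environment, then has regret $O(\sqrt{\Gamma H\mathcal I})$ [RVR18].

**Theorem 4.3.** *Let $\Phi$ be finite with information ratio at most $\Gamma$. Let $\mathcal I>0$, $H\ge2$ and $k=\lceil32\log(|\mathcal A|H)\rceil$. There is a stationary $k$-sample rule whose regret is at most $1+24\sqrt{\Gamma H\mathcal I}$ for every prior with $\mathcal I_H(P)\le\mathcal I$. This remains true if each round's samples are drawn independently from a history-dependent distribution within total variation $1/4$ of the posterior.*

## 5 Discussion

For rates of $\sqrt H$ and above, the myopia of TS is not inherent in posterior sampling. One additional sample recovers the optimal exponent, and the sensitivity bound of [STK+21] only doubles.

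These results concern samples rather than computation. Algorithm 1 needs the action frequencies of a good base algorithm, and we do not claim that they can be computed efficiently in general. The lower bounds use large action sets and rich observations, so better bounds may hold for Bernoulli or Gaussian feedback. We also leave open the optimal exponents when the minimax regret is far below $\sqrt H$, and the least $k$ for which the regret bound of Theorem 4.3 holds.

## A Proof of the Overlap Lemma

Let $\pi(a\mid\tau_{i-1})$ be the algorithm's conditional action probabilities. The density of a partial trajectory is
$$T^\psi(\tau_i)=\prod_{n\le i}\pi(a_n\mid\tau_{n-1})\,\psi_{a_n}(y_n).$$
Say that $\psi$ *matches* at $\tau_i$ if $\frac14T^\phi(\tau_i)<T^\psi(\tau_i)<4T^\phi(\tau_i)$. Every $\psi$ matches at the empty trajectory. With $\min\emptyset=\infty$, define the stopping times
$$\sigma_\psi=\min\{i\le\ell:\psi\text{ does not match at }\tau_i\},\qquad\rho=\min\big\{i\le\ell:\nu\{\psi:\sigma_\psi\le i\}\ge\tfrac12\big\}.$$
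Let $s_\psi=\sigma_\psi\wedge\rho\wedge\ell$. Let $e(\psi)$ be the squared Hellinger distance between the laws of $\tau_{s_\psi}$ under $\psi$ and under $\phi$, and put $\bar e=\mathbb E_{\psi\sim\nu}e(\psi)$.

**Step 1: the stopped trajectories.** Telescope the Hellinger affinity $1-\mathsf h^2$ of the laws of $\tau_{s_\psi\wedge i}$ over $i$. This gives
$$e(\psi)=\sum_{i=1}^\ell\int_{\{s_\psi\ge i\}}\sqrt{T^\psi(\tau_{i-1})T^\phi(\tau_{i-1})}\,\sum_a\pi(a\mid\tau_{i-1})\,\mathsf h^2(\psi_a,\phi_a)\,d\tau_{i-1}.$$
On $\{s_\psi\ge i\}$, the environment $\psi$ matches at $\tau_{i-1}$, so the square root is at most $2T^\phi(\tau_{i-1})$. Enlarge the domain to $\{\rho\ge i\}$, which does not depend on $\psi$, and average over $\psi$:
$$\bar e\le2\sum_{i=1}^\ell\int_{\{\rho\ge i\}}T^\phi(\tau_{i-1})\sum_a\pi(a\mid\tau_{i-1})\,d_{\nu,\phi}(a)\,d\tau_{i-1}.$$
On $\{\rho\ge i\}$, two independent samples both match at $\tau_{i-1}$ with probability at least $1/4$. On that event, therefore,
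$$T^\phi(\tau_{i-1})\le16\,\mathbb E_{\psi,\psi'}\big[T^\psi(\tau_{i-1})\wedge T^{\psi'}(\tau_{i-1})\big].$$
By the definition of the action frequencies,
$$\sum_{i=1}^\ell\int\big(T^\psi\wedge T^{\psi'}\big)(\tau_{i-1})\,\pi(a\mid\tau_{i-1})\,d\tau_{i-1}\le\ell\,\big(p^\psi\wedge p^{\psi'}\big)(a).$$
The last three displays give
$$\bar e\le32\,\ell\;\mathbb E_{\psi,\psi'}\langle p^\psi\wedge p^{\psi'},d_{\nu,\phi}\rangle.\tag{A.1}$$

**Step 2: removing the stopping.** Consider the events
$$E_\psi=\{\sigma_\psi\le\rho\wedge\ell\},\qquad F_\psi=\{\rho\le\ell,\ \rho<\sigma_\psi\}.$$
On $E_\psi$, one of the two stopped densities $x,y$ is at least four times the other, so $(\sqrt x-\sqrt y)^2\ge\frac14\max\{x,y\}$. Hence $T^\psi(E_\psi)$ and $T^\phi(E_\psi)$ are both at most $8e(\psi)$.

A trajectory with $\rho\le\ell$ lies in $E_\psi$ for a set of $\psi$ of $\nu$-measure at least $1/2$. Therefore
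$$T^\phi(\rho\le\ell)\le2\,\mathbb E_\psi T^\phi(E_\psi)\le16\bar e.$$
On $F_\psi$, the environment $\psi$ matches at $\tau_\rho$, so $T^\psi(F_\psi)\le4T^\phi(F_\psi)\le4T^\phi(\rho\le\ell)$.

Outside $E_\psi\cup F_\psi$, the stopped and full trajectories coincide. Inside, we use $(\sqrt x-\sqrt y)^2\le x+y$. Thus
$$\mathsf h^2(T^\psi,T^\phi)\le e(\psi)+8e(\psi)+\tfrac52T^\phi(\rho\le\ell).$$
The average over $\psi$ is at most $49\bar e$. Together with (A.1), this proves Lemma 3.4. ∎

## B Lower Bounds

The construction offers hints that name an optimal action outright. A learner with memory needs only one hint. A posterior sampling rule cannot use the hints until the posterior has become concentrated.

### B.1 The construction

Set
$$B=32H^2,\qquad r=\Big\lfloor\frac{\mathcal I}{4\log B}\Big\rfloor,\qquad N=B^{4r},\qquad X=\frac{6H}r.$$
If the constant $C$ in Theorem 3.3 is large enough, then $r\ge\max\{6,\log_2(4H)\}$. It follows that $6\le X\le H$, that $\mathcal I/2\le\log N\le\mathcal I$, and that $r\asymp\mathcal I'$.

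Fix an integer $1\le m\le X$ and a cost $\epsilon\in(0,1]$. The environments are the vectors $x\in[N]^m$. There are two kinds of actions.

- A *guess* is a pair $(i,S)$, with index $i\in[m]$ and a set $S\subset[N]$ of size $N/B$. It is *correct* if $x_i\in S$. It pays $1$ if correct and $0$ otherwise.
- The *probe* pays $1-\epsilon$. With probability $m/X$ it also returns a *hint*, which is a uniformly random correct guess.

Consider probing until the first hint and then repeating that hint. At horizon $\ell$ this has regret at most $\epsilon\min\{\ell,X/m\}\le\epsilon(X/m)^{1-\alpha}\ell^\alpha$. So the class is $(A,\alpha)$-learnable whenever
$$\epsilon\,(X/m)^{1-\alpha}\le A.\tag{B.1}$$

Let $P_{i,x_{-i}}$ be the prior under which coordinate $i$ is uniform and the other coordinates equal $x_{-i}$. Its entropy is $\log N\le\mathcal I$.

**Lemma B.1.** *Let $P=P_{i,x_{-i}}$, and let $f$ be a $k$-sample rule with $k\le N^{1/8}$. Under $P$, the algorithm $f(P)$ makes at most $1/2$ correct guesses of index $i$ in expectation.*

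*Proof.* Write $z=x_i$. Draw in advance the sets $S_1,\dots,S_r$ for the first $r$ hints of index $i$, and let $U=\bigcap_tS_t$. Given these sets, $z$ is uniform on $U$. By symmetry, given $|U|$, the set $U$ is uniform among sets of that size.

Relative to $r$ independent uniform sets of size $N/B$, the law of $(S_1,\dots,S_r)$ has density $B^r|U|/N$. Hence
$$\Pr(|U|\le B^{2r})\le B^{-r}.\tag{B.2}$$

*The rule has few action distributions.* For each round $h$ and each $k$-tuple $\boldsymbol\psi$ from the support of $P$, define $u:[N]\to[0,1]$ by letting $u(z')$ be the probability that $f_h(\boldsymbol\psi)$ plays a guess $(i,S)$ with $z'\in S$. There are at most $HN^k$ such functions. They are fixed in advance, and each has average at most $1/B$.

For a uniform set $U$ of size $n$, the exponential moment of $\sum_{z'\in U}u(z')$ is at most its value under sampling with replacement [Hoe63, Theorem 4]. Since $e^v\le1+2v$ on $[0,1]$, that value is at most $e^{2n/B}$. By Jensen's inequality,
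$$\mathbb E\Big[\max_u\sum_{z'\in U}u(z')\,\Big|\,|U|=n\Big]\le\frac{2n}B+\log(HN^k).$$
Moreover, $\log(HN^k)\le2k\log N\le16N^{1/4}=16B^r$. With (B.2), this gives
$$\eta:=\mathbb E\max_u\frac1{|U|}\sum_{z'\in U}u(z')\le\frac2B+17B^{-r}\le\frac3B.$$

*A coupled run.* Consider a run with the same randomness in which every guess of index $i$ is answered with reward $0$. Halt it if an $(r+1)$-th hint of index $i$ is due. Given $S_1,\dots,S_r$, this run is independent of $z$. Conditioning on these sets and on the samples of round $h$ shows that its action in round $h$ is a correct guess of index $i$ with probability at most $\eta$.

The real run agrees with the coupled run up to the first such guess or the halt. The number of hints of index $i$ is dominated by a binomial variable with mean $H/X=r/6$. So the halt has probability at most $(e/6)^r\le1/(4H)$.

The real run therefore makes any correct guess of index $i$ with probability at most $H\eta+1/(4H)\le1/(2H)$. It makes at most $H$ guesses in all, and the lemma follows. ∎

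### B.2 Proof of Theorem 3.3

**Part (a).** Take $m=1$ and $\epsilon=\min\{1,AX^{\alpha-1}\}$, so that (B.1) holds. Let $P$ be uniform, and note that $e^{\mathcal I/16}\le N^{1/8}$. Every action other than a correct guess has regret at least $\epsilon$. By Lemma B.1, the regret is at least
$$\epsilon\,(H-\tfrac12)\gtrsim\min\{H,\ AH^\alpha r^{1-\alpha}\}.$$

**Part (b).** Take $m=\lceil(X^{1-\alpha}/A)^{1/(2-\alpha)}\rceil$ and $\epsilon=1/m$. Then (B.1) holds, and $m\le\lceil X^{1/3}\rceil\le X\le H$.

Choose $i$ and $x_{-i}$ uniformly at random, and run the rule under $P_{i,x_{-i}}$. The marginal law of one posterior sample is the prior. After averaging over $x_{-i}$, the sample in round $h$ is thus uniform on $[N]^m$, whatever the value of $i$. So $a_h$ is independent of $i$: a single sample cannot show which coordinate is uncertain.

Let $\beta_h$ be the probability of probing in round $h$. The probability of a guess of index $i$ is then $(1-\beta_h)/m$. By Lemma B.1, the average regret is at least
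$$\sum_{h=1}^H\Big(\epsilon\beta_h+\frac{1-\beta_h}m\Big)-\frac12=\frac Hm-\frac12\ge\frac H{2m}\gtrsim\min\{H,\ r(AH/r)^{1/(2-\alpha)}\}.$$
Some prior $P_{i,x_{-i}}$ attains at least this average. ∎

In both parts, the distribution over priors does not depend on the rule. The bounds therefore persist when the rule is selected by a random seed shared across rounds.

## C Proofs for Section 4

**Lemma C.1.** *Let $Q$ have $N$ atoms, and let $\nu_h=Q(\cdot\mid\tau_{h-1})$. For any algorithm and any prior $P$,*
$$\mathbb E_{\phi\sim P}\,\mathrm{Est}(\phi)\le3\log(eN)\big(1+\mathrm{KL}(P\|Q)\big).$$

*Proof.* We may assume that $K=\mathrm{KL}(P\|Q)$ is finite and that $N\ge2$. We sum the two terms of (3.2) separately.

By the chain rule, the expected sum of the first terms is the KL divergence between the trajectory laws under $\phi$ and under the mixture $Q$. This is at most $\log(1/Q(\phi))$, whose average under $P$ is at most $\log N+K$.

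Call the second term $i_h$, and let $Y=\sum_hi_h$. The variable $i_h$ is a function of $(\tau_{h-1},a_h)$. Under $Q$, the quantity $\mathbb E[\sum_{h\ge t}i_h\mid\tau_{t-1},a_t]$ is a mutual information with $\phi$, so it is at most $\log N$. As in Khasminskii's lemma, repeated conditioning gives
$$\mathbb E_QY^n\le n!\;\mathbb E_Q\sum_{h_1\le\dots\le h_n}i_{h_1}\cdots i_{h_n}\le n!\,(\log N)^n.$$
Hence $\mathbb E_Q\exp(Y/(2\log N))\le2$. The joint laws of $(\phi,\tau_H)$ under $P$ and $Q$ have KL divergence $K$, so the Donsker–Varadhan inequality gives $\mathbb E_PY\le2(K+\log2)\log N$. Adding the two bounds proves the lemma. ∎

### C.1 Proof of Theorem 4.1

The quantity $d_{\nu,\phi}$ is linear and monotone in $\nu$. So $\mathrm{Est}(\phi)$ is at most $\kappa$ times the same quantity computed with the exact $Q$-posteriors along the same actions. Combine (3.4) with Lemma C.1. ∎

### C.2 Proof of Theorem 4.2

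For this choice of $J$, we have $W\le4H^\alpha$ and $H\bar\epsilon\le2(J+1)H^\alpha$. Also $A(\phi)\le H$ for every $\phi$, and
$$\mathbb E_PA(\phi)\le1+\sum_j\epsilon_j^{-1}\,\mathbb E_P\langle p_j^\phi,\Delta^\phi\rangle\le(J+2)A.$$
Given $\tau_{h-1}$, the truth has law $\nu_h$. The two terms in Proposition 3.5 therefore have the same expectation, and
$$\mathrm{Reg}_H(P,g(P))\lesssim H^\alpha\,\mathbb E_P\big[A(\phi)\big(J+1+\mathrm{Est}(\phi)\big)\big].$$
If $P(\phi)\ge1/(NH^2)$, Lemma C.1 applied to the point mass at $\phi$ gives $\mathrm{Est}(\phi)\lesssim\log^2(eNH)$. The remaining atoms have total mass at most $H^{-2}$ and satisfy $A(\phi)\mathrm{Est}(\phi)\le H^2$. The bound follows. ∎

### C.3 Proof of Theorem 4.3

For each action $a$, consider the closed Hellinger balls centered at one of $\psi_a^{(1)},\dots,\psi_a^{(k)}$ that contain more than half of these densities. Let $\hat\phi_a$ be the center of a smallest such ball, and write $\hat d_\phi(a)=\mathsf h^2(\phi_a,\hat\phi_a)$.

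Fix $\gamma>0$. For every $\nu$, the triangle inequality gives $\mathbb E_{\phi\sim\nu}d_{\nu,\phi}\le4\,\mathbb E_{\phi\sim\nu}\hat d_\phi$. Since $\sqrt{4\Gamma y}\le\Gamma/\gamma+\gamma y$, every $\nu$ admits a $p$ with $\mathbb E_{\phi\sim\nu}\langle p,\Delta^\phi-\gamma\hat d_\phi\rangle\le\Gamma/\gamma$. By the minimax theorem, a single $p$ satisfies
$$\langle p,\Delta^\phi\rangle\le\Gamma/\gamma+\gamma\langle p,\hat d_\phi\rangle\qquad\text{for all }\phi\in\Phi.\tag{C.1}$$
The rule plays from this $p$, which depends only on the samples.

Fix the truth $\phi$, a history with exact posterior $\nu_h$, and an action $a$. Put $R^2=8d_{\nu_h,\phi}(a)$. By Markov's inequality and the total variation bound, each sample has $\mathsf h(\psi_a^{(i)},\phi_a)>R$ with probability at most $1/8+1/4=3/8$. By Hoeffding's inequality, more than half of the samples lie within $R$ of $\phi_a$, except with probability $e^{-k/32}\le1/(|\mathcal A|H)$.

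In that case the selected ball has radius at most $2R$ and contains one of these samples. Hence $\mathsf h(\hat\phi_a,\phi_a)\le3R$. By a union bound, $\hat d_\phi\le72\,d_{\nu_h,\phi}$ at every action with probability at least $1-1/H$.

Sum (C.1) over rounds and apply (3.3). The regret is at most $1+H\Gamma/\gamma+144\gamma\mathcal I$. Taking $\gamma=\sqrt{\Gamma H/(144\,\mathcal I)}$ completes the proof. ∎
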